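# Continual Learning in Lazily Trained Diffusion Models: Hopfield Energy, Hermite Interpolation and a Power Law of Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hopfield energy describes forgetting in a diffusion model whose score is exact on every task. We determine what happens when the score is learned. Our model is an infinitely wide, lazily trained denoiser with normalized inputs and a fixed noise level, trained by small-step SGD in high dimension $d$. For tasks made of finitely many memories and clusters, we find its limit on the subspace they span after polynomial training time $t$. Away from transition times, it is a minimum-norm Hermite interpolant. The order of interpolation at a memory is the integer part of $(\log t-\beta\mathcal E)/\log d$, where $\mathcal E$ is its Hopfield energy. For arbitrary new data, even one orthogonal image, we prove that the influence of the old network on any memory decays at least as fast as $t^{-\gamma/\log d}$, up to vanishing errors. The exponent $\gamma$ is explicit, decreases with the intrinsic forgetting, and is optimal for deep ReLU networks. In the same model, learned forgetting can peak at intermediate task similarity, and it can be arbitrarily large when intrinsic forgetting is arbitrarily small. We also obtain an exact energy threshold for replay.

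## 1 Introduction

Diffusion models are often fine-tuned on one dataset after another, and they forget in the process [2]. Takeda, Oizumi and Karakida [1] proposed to study this through modern Hopfield networks (MHNs), whose energy gradient gives the exact score of a noised dataset. They call the energy rise at an old memory its *intrinsic forgetting*, and use it to ask which memories are lost and which should be replayed.

An exact score has no dependence on earlier tasks, whereas a fine-tuned network does. Intrinsic forgetting therefore cannot tell us how long a memory lasts or what damage the optimizer adds. The extension to learned scores is the first open direction listed in [1]. We carry it out for wide networks in the lazy regime.

The mechanism comes from the training noise. Noisy copies of an image probe the network in every direction around it. Its value at the image is fitted first, its first derivatives after $d$ times longer, its second derivatives after $d^2$ times longer, and so on. The network is analytic, so these derivatives progressively determine it at all other images too.

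Our results concern the model of Section 3.2 as $d\to\infty$.

- **An exact limit (Theorem 4.1).** For finitely many memories and clusters in arbitrary position, SGD performs Hermite interpolation on their span. Hopfield energy sets the order at each memory.
- **A power law of forgetting (Theorem 4.2).** The influence of the old network obeys one upper bound for all datasets. For deep ReLU networks and finitely many sources of fixed weight, the exact exponent is a pluricomplex Green function.
- **The role of task similarity (Theorems 4.3 and 4.4).** A diverse, randomly oriented task acts as an ideal high-pass filter on the old network. A similar task can cause unbounded error.
- **Replay (Theorem 5.1).** In the setting of Theorem 4.1, replay protects a memory below an energy threshold and has no effect above it. For an unrelated new task we compute the gain from light replay and the buffer size needed to protect a cluster.

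## 2 Related Work

**Modern Hopfield networks and diffusion models.** Dense associative memories [5] and MHNs [3] have explicit energies, and the MHN energy is that of an empirical diffusion score [4]. The theorems of [1] treat an exact MHN with an equal-angular cluster and one outlier under a small rotation. They involve no training dynamics.

**Lazy training of scores.** Latourelle-Vigeant et al. [7] analyze gradient flow for kernel denoisers on one task whose sample size is proportional to $d$. They find localized bumps that sharpen over polynomial times. Urfin et al. [8] describe the spectrum created by repeated noising. These are the closest training models, and both works concern a single task. Learning one polynomial degree per power of $d$ is known for isotropic supervised data [9]. The link between input noise and derivative penalties is due to Bishop [15], and a related hierarchy occurs in the flat limit of kernel matrices [16].

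**Continual learning with fixed kernels.** Supervised forgetting has been analyzed through kernel overlaps [10], learning curves [11] and products of projections [12]. There a finite task constrains finitely many directions, however long it is trained. Denoising removes this saturation. Maximal forgetting at intermediate similarity is known in supervised models [13, 14].

**Complex analysis.** Our exact exponent uses Demailly's approximation argument [18], based on the Ohsawa–Takegoshi theorem [17]. Approximation of Green functions by holomorphic functions with high-order zeros appears in [19]. Those tools are classical. Our contribution is to show that they govern SGD on the denoising loss.

## 3 Preliminaries

### 3.1 Modern Hopfield Energy

A task is a probability measure $\mu$ on $\mathbb S^{d-1}$. Its energy at a unit vector $x$ is

$$
\mathcal E_\beta(x\mid\mu)=-\frac1\beta\log\int e^{-\beta(1-x\cdot y)}\,d\mu(y).
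\tag{1}
$$

For an empirical measure this is the MHN energy up to an additive constant. Intrinsic forgetting is $\mathcal E_\beta(x\mid\mu_2)-\mathcal E_\beta(x\mid\mu_1)$. For finite tasks and a Task-1 memory $x$, it tends as $\beta\to\infty$ to $1-\max_{y\in\operatorname{supp}\mu_2}x\cdot y$.

### 3.2 Wide Score Networks

Fix a noise level $\sigma>0$ and put $s=1/(1+\sigma^2)$. A sample $y\sim\mu$ is corrupted and normalized:

$$
\xi=y+\sigma g/\sqrt d,\qquad g\sim\mathcal N(0,I_d),\qquad \zeta=\xi/|\xi|.
$$

This noise corresponds to $\beta=d/\sigma^2$. The denoiser $f(\zeta)$ predicts $y$, which determines the score by Tweedie's formula.

A wide, fully connected network in the lazy regime trains as a kernel model [6]. Throughout, its kernel is $k(\zeta\cdot\zeta')$, where

$$
k(c)=\sum_{m\ge0}a_mc^m,\qquad a_m>0,\qquad k(1)=1.
$$

We call $k$ *slowly decaying* if $a_m^{1/m}\to1$. This includes the normalized tangent kernels of ReLU networks with at least two hidden layers (Appendix A.1). We write $k_\zeta=k(\zeta\cdot\,\cdot\,)$ and $k_{>\ell}(c)=\sum_{m>\ell}a_mc^m$. Each output coordinate lies in $\mathcal F_d$, the reproducing kernel Hilbert space of $k$ on the closed unit ball, with norm $\|\cdot\|$.

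Each SGD step draws a fresh pair $(y,g)$ and updates

$$
f\leftarrow f-\eta\,(f(\zeta)-y)\,k_\zeta,\qquad 0<\eta\le\tfrac12 .
\tag{2}
$$

After $n$ steps the *training time* is $t=\eta n$. Task 1 starts from $f=0$, and Task 2 starts from the result. In all limits $d\to\infty$, we let $\eta\to0$ at any rate.

### 3.3 Trace and Retention

Run Task 2 twice with the same samples, once from the old network and once from zero. The two results differ by the operator

$$
A=(I-\eta k_{\zeta_n}\otimes k_{\zeta_n})\cdots(I-\eta k_{\zeta_1}\otimes k_{\zeta_1})
$$

applied to each coordinate of the old network. We call this difference the *trace* of Task 1. Let $\zeta_x$ be a fresh noisy copy of a unit vector $x$. The *retention* at $x$ is

$$
\mathcal R(x)=\sup_{\|\phi\|\le1}\big(\mathbb E\,|(A\phi)(\zeta_x)|^2\big)^{1/2}.
\tag{3}
$$

It is the largest influence that an old network of unit norm can still have on the reconstruction of $x$.

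## 4 Energy as a Clock of Forgetting

### 4.1 Theoretical analysis: memories and clusters in arbitrary position

**Setup.** Fix $r$, and let $P$ project $\mathbb R^d$ onto its first $r$ coordinates. Functions of these coordinates form a subspace $\mathcal F_r\subset\mathcal F_d$.

A *source* with center $h\in\mathbb R^r$ is a sequence of laws, indexed by $d$, of unit vectors $y=h+z$. The center is fixed. With $z'$ an independent copy of $z$, we require

$$
\mathbb E(z\cdot z')^2\to0,\qquad \mathbb E|Pz|^{2m}\le d^{-m+o(1)}\quad\text{for every }m.
\tag{4}
$$

The source is *exact* if $Pz=0$. A single memory is an exact source with $z=0$. So is an equal-angular cluster of growing size and cosine $c=|h|^2$ whose residuals are orthogonal to $\mathbb R^r$.

The task is a mixture of a fixed number of sources with centers $h_j$ and weights $w_j$. Assume

$$
w_j=d^{-\nu_j+o(1)},\qquad t=d^{\tau+o(1)},\qquad \tau-\nu_j\notin\mathbb Z .
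$$

Put $u_j=\sqrt s\,h_j$, and call $\ell_j=\lfloor\tau-\nu_j\rfloor$ the *order* of source $j$. Let $\Pi$ be the orthogonal projection of $\mathcal F_r$ onto

$$
\{\phi:\ \partial^\alpha\phi(u_j)=0\ \text{ for all } j \text{ and all } |\alpha|\le\ell_j\}.
$$

Sources of negative order impose no condition.

**Theorem 4.1 (SGD performs Hermite interpolation).** *In this setup the following hold.*

*(a) For every $\phi\in\mathcal F_r$, $\mathbb E\|A\phi-\Pi\phi\|^2\to0$. For every unit $x\in\mathbb R^r$, $\mathcal R(x)\to\|\Pi k_{\sqrt s x}\|$.*

*(b) Suppose that all sources are exact and that the first $r$ coordinates of the initial network converge in norm, in probability, to $f_1\in(\mathcal F_r)^r$. After training they converge in the same sense to the function $f_2$ closest to $f_1$ such that, whenever $\ell_j\ge0$,*

$$
f_2(u_j)=h_j,\qquad \partial^\alpha f_2(u_j)=0\quad(1\le|\alpha|\le\ell_j).
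\tag{5}
$$

*Proof sketch.* Finite differences over the noise scale $d^{-1/2}$ show that a loss of size $1/t$ controls derivatives up to order $\ell_j$. A function with those derivatives correct has loss $o(1/t)$, so SGD has no time to change it further. Appendix B gives the proof. ∎

Part (b) can be iterated over any fixed number of tasks. The limiting one-step reconstruction error of $x$ within $\mathbb R^r$ is

$$
\operatorname{Err}(x)=|f_2(\sqrt s\,x)-x|^2 .
$$

When all sources are single memories, the other output coordinates stay zero and this is the full error.

**Energy sets the order.** Let the sources be exact with distinct centers, and let source $j$ be a single memory $x$. At $\beta=d/\sigma^2$ the integral in (1) equals $w_j+e^{-\Omega(d)}$. Hence

$$
\ell_j=\Big\lfloor\lim_{d\to\infty}\frac{\log t-\beta\,\mathcal E_\beta(x\mid\mu)}{\log d}\Big\rfloor .
\tag{6}
$$

A memory is learned when $\log t$ passes $\beta\mathcal E$. Each further $\log d$ flattens the denoiser there by one more order. The association of low energy with broad basins, proposed in [1], thus appears at leading order in a trained network.

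### 4.2 A power law for arbitrary data

For $0<\Delta\le2$ define

$$
\gamma(\Delta)=-\frac12\log\Big(1-\frac{\sigma^4}{(\sigma^2+\Delta)^2}\Big)>0 .
\tag{7}
$$

For distinct points $u_j$, the *pluricomplex Green function* of the unit ball of $\mathbb C^r$ is

$$
G(z)=\sup\{U(z):\ U\le0\text{ plurisubharmonic},\ U\le\log|\cdot-u_j|+O(1)\text{ near each }u_j\}.
$$

**Theorem 4.2 (Power law of forgetting).**

*(a) Fix $k$, $\sigma$ and $\Delta$. There is a sequence $\epsilon_d\to0$ such that, for every task $\mu$, unit vector $x$, step size $\eta\le\frac12$ and number of steps $n\ge1$,*

$$
\mathcal R(x)\le(tw)^{-\gamma(\Delta)/\log d}+2\sqrt\eta+\epsilon_d ,
\tag{8}
$$

*provided $w=\mu\{y:1-x\cdot y\le\Delta\}>0$. For every $\beta>0$ one has $w\ge e^{-\beta\mathcal E_\beta(x\mid\mu)}-e^{-\beta\Delta}$.*

*(b) Let $k$ be slowly decaying, and let the task consist of finitely many sources with distinct centers and fixed positive weights. Let $x\in\mathbb R^r$ be a unit vector that is not a center, and let $\mathcal R_\ell(x)$ be the limit of $\mathcal R(x)$ for $\ell<\tau<\ell+1$. Then*

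$$
\lim_{\ell\to\infty}\frac1\ell\log\mathcal R_\ell(x)=G(\sqrt s\,x).
\tag{9}
$$

*If the sources are single memories $y_j$ and $\Delta_j=1-x\cdot y_j$, then*

$$
\max_j\gamma(\Delta_j)\le-G(\sqrt s\,x)\le\sum_j\gamma(\Delta_j).
$$

*In particular, the exponent in (8) cannot be improved.*

*Proof sketch.* The trace is a bounded holomorphic function that nearly vanishes to high order at some new sample close to $x$. The Schwarz lemma gives (8). The Ohsawa–Takegoshi theorem constructs functions attaining (9). See Appendix C. ∎

Taking $\Delta=2$ gives $w=1$, so **no choice of new data stops the decay**. Without noise, training on one image $y\ne\pm x$ would leave retention $\sqrt{1-k(x\cdot y)^2}>0$ in the long-time limit.

When Task 2 is one image, $\Delta$ is the zero-temperature intrinsic forgetting of $x$. Since $\gamma$ is decreasing, a larger intrinsic forgetting gives a *slower* decay.

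The supremum in (3) reflects what happens to an actual memory. If Task 1 is the memory $x$ learned at order zero, then $f_1=x\,k_{\sqrt sx}/k(s)$. Its trace at a noisy copy of $x$ tends to $x\,\mathcal R_\ell(x)^2/k(s)$.

### 4.3 Unrelated tasks

The next result allows an arbitrary old network. Let $\mathcal H_d$ be the kernel space of $k$ on the sphere. Let $P_{>\ell}$ project onto spherical harmonics of degree greater than $\ell$.

**Theorem 4.3 (Fine-tuning is a high-pass filter).** *Let $\mu_d$ be any tasks with $\mathbb E(y\cdot y')^2\to0$ for independent $y,y'\sim\mu_d$. Let Task 2 be $\mu_d$ transformed by a Haar-random orthogonal matrix $V$, and let $t=d^{\tau+o(1)}$ with $0\le\ell<\tau<\ell+1$. Then*

$$
\sup_{\|\phi\|_{\mathcal H_d}\le1}\mathbb E\,\|A\phi-P_{>\ell}\phi\|_{\mathcal H_d}^2\to0 ,
$$

*where the expectation is over $V$ and the training samples.*

The proof is in Appendix D. A set of $N$ orthogonal images qualifies however slowly $N$ grows. Training time alone decides which degrees are erased.

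For a finite Task 1 learned at order zero, $f_1=\sum_i b_i k_{\sqrt sx_i}$ for some vectors $b_i$. After a Task 2 consisting of one source centered at $0$, Theorem 4.1 gives the trace at $x$ as

$$
\sum_i b_i\,k_{>\ell}(s\,x_i\cdot x).
$$

What remains of Task 1 therefore has the form of a dense associative memory [5], whose separation function sharpens during fine-tuning.

### 4.4 Similar tasks

Let $p_\ell(\theta)=e^{-\theta}\sum_{m\le\ell}\theta^m/m!$.

**Theorem 4.4 (Learned versus intrinsic forgetting).** *Let Task 1 be one memory $x$ learned at order zero.*

*(a) Let $k(c)=e^{\lambda(c-1)}$ with $\lambda>0$, and put $b=\lambda s$. If Task 2 is one memory $y$ learned at order $\ell\ge0$, and $\Delta=1-x\cdot y$, then*

$$
f_2(\sqrt s\,x)=p_\ell(b\Delta)\,y+\big(1-p_\ell(2b\Delta)\big)\,x .
\tag{10}
$$

*(b) Fix any kernel of Section 3.2 and any $\ell\ge1$. Let $x=(\cos\omega,\sin\omega)$, with $\omega>0$ fixed and sufficiently small. Let Task 2 consist of $(\cos\theta,\pm\sin\theta)$ with equal weights, learned at order $\ell$. Then*

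$$
\liminf_{\theta\downarrow0}\ \theta^{4\ell}\operatorname{Err}(x)>0 ,
$$

*although the zero-temperature intrinsic forgetting is at most $\omega^2/2$ for $\theta<\omega$.*

The proof is in Appendix E. To read (10), take $1\ll\ell\ll b$. The error is near $0$ for $\Delta\ll\ell/b$, near $1$ at $\Delta=3\ell/(4b)$, and near $0$ again for $\Delta\gg\ell/b$. This is the peak at intermediate similarity known as Maslow's hammer [14], here for a score network. The memory starts to be overwritten when $\log t\approx b\Delta\log d$, so intrinsic forgetting acts as an Arrhenius barrier.

Part (b) shows that no function of intrinsic forgetting bounds learned forgetting. Separating two near-duplicates forces a large extrapolation error at an old memory.

## 5 Energy-guided replay for learned scores

Replay adds old sources to the Task-2 mixture. We assume that the resulting mixture satisfies the hypotheses of Theorem 4.1(b), and we write $f^0$ for the limit without replay.

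**Theorem 5.1 (Replay threshold, gain and buffer size).**

*(a) Replay a source with center $h$ at weight $d^{-\nu+o(1)}$. If $\nu<\tau$, then $f_2(\sqrt s\,h)=h$, whatever the other sources are. If $\nu>\tau$, that source has no effect on $f_2$.*

*In (b) and (c), Task 2 is one source with center $0$ and order $\ell\ge0$, and*

$$
\rho(c)=k_{>\ell}(sc)/k_{>\ell}(s),\qquad |\rho(c)|\le|c|^{\ell+1}.
$$

*(b) Replaying one memory $x_1$ at order zero gives, for every unit $x\in\mathbb R^r$,*

$$
f_2(\sqrt s\,x)-f^0(\sqrt s\,x)=\rho(x\cdot x_1)\,\big(x_1-f^0(\sqrt s\,x_1)\big).
\tag{11}
$$

*(c) Let Task 1 be one cluster with center $h$, $|h|^2=c\in(0,1)$, learned at order zero. Then $f^0(\sqrt s\,h)=\vartheta h$ with $\vartheta=k_{>\ell}(sc)/k(sc)$. Replay, at order zero, $K$ unit vectors $h+z_i\in\mathbb R^r$, with the $z_i$ orthogonal to each other and to $h$. Then*

$$
\frac{h\cdot f_2(\sqrt s\,h)}{c}=\vartheta+(1-\vartheta)\,\frac{K\rho(c)}{1+(K-1)\rho(c)} .
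\tag{12}
$$

*Recovering half of the lost centroid in this way requires $K\ge c^{-(\ell+1)}-1$.*

Appendix F contains the proof.

**Which memories need replay.** Suppose that a fraction $q$ of the steps replays Task 1 in its original proportions. By (6) and part (a), a single memory is protected when $\beta\mathcal E<\log(qt)$ and ignored when $\beta\mathcal E>\log(qt)$, with a margin of order $\log d$. High-energy memories are therefore the first to lose protection, which supports the priority rule of [1]. Reweighting single memories by $e^{\beta\mathcal E}$ equalizes their thresholds. Then $qt=d^{\delta}$, for any $0<\delta<1$, protects all of them, however large the fixed exponent $\tau$ is.

Without replay the ordering can be the opposite. The surviving fraction $\vartheta$ increases with $c$, and an isolated memory corresponds to $c=1$. An unrelated task thus erases a cluster's shared centroid faster than it erases an outlier.

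**Training time sets the temperature.** In [1], replay within a cluster has susceptibility of order $e^{-\beta(1-c)}$. In (11) it is at most $e^{-(\ell+1)(1-c)}$, so $\log t/\log d$ plays the role of $\beta$. By (12), light replay of real members needs a buffer of size at least $c^{-\tau}-1$, a power of $t$. One stored prototype avoids this cost. Replaying $h+\sqrt{1-c}\,v$, with $v$ a fresh uniform unit vector orthogonal to $\mathbb R^r$, is an exact source, and part (a) restores the whole centroid.

## 6 Conclusion and Limitations

For lazily trained denoisers, Hopfield energy controls when a memory is learned, bounds how long the old network's influence lasts, and determines whether replay reaches it. The training noise makes that influence decay for every new task.

**Limitations.** (i) We assume a fixed kernel and one noise level, and we measure one-step reconstruction. Feature learning and the full reverse process are not covered. (ii) Theorem 4.1 requires finitely many centers and excludes transition times. Theorems 4.2(a) and 4.3 allow any number of samples, but their errors are relative to the norm of the old network. (iii) We give no rate for $\epsilon_d$. In (9) and Theorem 4.4, the limit $d\to\infty$ is taken first. (iv) We report no experiments.

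# Appendices

## A Kernel spaces, SGD and noise

### A.1 The kernel space

The monomials form an orthogonal basis of $\mathcal F_d$, with

$$
\|\zeta^\alpha\|^2=\frac{\alpha!}{|\alpha|!\,a_{|\alpha|}} .
$$

Thus $\mathcal F_r\subset\mathcal F_d$ isometrically. By Cauchy–Schwarz, each $\phi$ extends holomorphically to the complex unit ball and satisfies $|\phi|\le\|\phi\|$ there.

For $|u|<1$, the element $\partial_u^\alpha k_u$ represents $\phi\mapsto\partial^\alpha\phi(u)$ and is norm-continuous in $u$. Finitely many such elements with distinct $(u,\alpha)$ are linearly independent, because the space contains all polynomials. If $u\in\mathbb R^r$ and $\alpha\in\mathbb N^r$, they lie in $\mathcal F_r$.

Suppose that $k$ is slowly decaying. Let $F$ have real Taylor coefficients and be bounded and holomorphic on the ball $B_R\subset\mathbb C^r$, with $R>1$. Its homogeneous part of degree $m$ satisfies

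$$
\|F_m\|^2=\frac1{a_m}\binom{m+r-1}{m}\int_{\mathbb S^{2r-1}}|F_m|^2\le\frac1{a_m}\binom{m+r-1}{m}R^{-2m}\sup_{B_R}|F|^2,
$$

where the integral is against the uniform probability measure. Summing over $m$ gives

$$
\|F\|\le C_R\sup_{B_R}|F| .
\tag{13}
$$

For ReLU networks, let $\kappa_0(c)=\frac12+\frac1\pi\arcsin c$, and let $\kappa_1$ be its antiderivative with $\kappa_1(0)=1/\pi$. The tangent kernel with $j$ hidden layers is $\Theta_j$, where [21]

$$
\Sigma_0=\Theta_0=c,\qquad\Sigma_j=\kappa_1(\Sigma_{j-1}),\qquad\Theta_j=\Sigma_j+\Theta_{j-1}\,\kappa_0(\Sigma_{j-1}).
$$

All coefficients are nonnegative and summable. The even coefficients of $\Theta_1$ are at least a constant times $(m+1)^{-3/2}$. Since $\kappa_0(\Sigma_1)$ has positive constant and linear terms, this bound holds for every coefficient of $\Theta_2$. The recursion preserves it at greater depth. These kernels are therefore slowly decaying.

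### A.2 An estimate for SGD

Consider (2) for one coordinate, with i.i.d. inputs $\zeta$ and bounded real labels $v$. Define

$$
L(\phi)=\mathbb E(\phi(\zeta)-v)^2,\qquad Q(\phi)=\mathbb E\phi(\zeta)^2,\qquad T=\mathbb E[k_\zeta\otimes k_\zeta],\qquad\bar A=(I-\eta T)^n .
$$

Both $A$ and $\bar A$ are contractions, and $\bar A=\mathbb EA$ is self-adjoint. Since $Q(\phi)=\langle\phi,T\phi\rangle$ and $\lambda e^{-2t\lambda}\le1/t$,

$$
Q(\bar A\phi)\le\|\phi\|^2/t .
\tag{14}
$$

**Lemma A.1.** *Let $\phi_n$ be the iterate from a deterministic $\phi_0$. For any $\phi^\star$, with $\chi=\phi_0-\phi^\star$,*

$$
\big(\mathbb E\|\phi_n-\phi^\star-\bar A\chi\|^2\big)^{1/2}\le2\sqrt\eta\,\|\chi\|+2\sqrt{tL(\phi^\star)} .
$$

*The same holds in $\mathcal H_d$.*

*Proof.* Put $\chi_i=\phi_i-\phi^\star$. Let $\varepsilon_i$ and $\varepsilon^\star$ be the residuals of $\phi_i$ and $\phi^\star$ on the next sample. As $\|k_\zeta\|=1$,

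$$
\|\chi_{i+1}\|^2=\|\chi_i\|^2-2\eta\varepsilon_i(\varepsilon_i-\varepsilon^\star)+\eta^2\varepsilon_i^2\le\|\chi_i\|^2-\tfrac\eta2\varepsilon_i^2+\eta(\varepsilon^\star)^2 .
$$

Hence $\eta\sum_{i<n}\mathbb EL(\phi_i)\le2\|\chi\|^2+2tL(\phi^\star)$. Next,

$$
\chi_{i+1}=(I-\eta T)\chi_i-\eta\,\mathbb E[\varepsilon^\star k_\zeta]+\eta m_i ,
$$

where the $m_i$ are martingale differences with $\mathbb E\|m_i\|^2\le\mathbb EL(\phi_i)$. Their total contribution to $\chi_n$ has second moment at most $2\eta(\|\chi\|^2+tL(\phi^\star))$.

The drift contributes $-B\,\mathbb E[\varepsilon^\star k_\zeta]$, where $B=\eta\sum_{i<n}(I-\eta T)^i$. On the spectrum of $T$ we have $B(\lambda)\le\min(t,1/\lambda)$, so $Q(B\psi)\le t$ for unit $\psi$. By Cauchy–Schwarz the drift has norm at most $\sqrt{tL(\phi^\star)}$. Adding the two bounds and using $2\eta\le1$ proves the lemma. ∎

### A.3 Noise measures derivatives

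**Lemma A.2.** *Let $\zeta$ be the input from one source with center $h$, and put $u=\sqrt s\,h$.*

*(a) If $\phi\in\mathcal F_r$ is fixed and all derivatives of $\phi-v$ of order at most $\ell$ vanish at $u$, for a constant $v$, then $\mathbb E(\phi(\zeta)-v)^2\le d^{-\ell-1+o(1)}$.*

*(b) For each $\alpha\in\mathbb N^r$, uniformly over $\phi\in\mathcal F_d$,*

$$
|\partial^\alpha\phi(u)|\le C\,d^{|\alpha|/2}\big(\mathbb E\phi(\zeta)^2\big)^{1/2}+o(1)\|\phi\| .
$$

*(c) $\sup_{\|\phi\|\le1}\mathbb E|\phi(\zeta)-\phi(u)|^2\to0$.*

*Proof.* Condition (4) implies $|h|\le1$, so $|u|<1$.

(a) We have $|\zeta-\sqrt s\,\xi|\le\big|1-s|\xi|^2\big|$. The right side has $L^{2m}$ norm $O(d^{-1/2})$ for every $m$. Also $P\xi-h=Pz+\sigma Pg/\sqrt d$. Thus $\mathbb E|P\zeta-u|^{2m}\le d^{-m+o(1)}$. Taylor's theorem near $u$, and boundedness elsewhere, give $|\phi(\zeta)-v|\le C|P\zeta-u|^{\ell+1}$.

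(b) For a shift $p\in\mathbb R^r$ define

$$
\zeta(p)=\frac{\xi+p}{|\xi+p|},\qquad \pi(p)=\frac{h+p}{\sqrt{|h+p|^2+1+\sigma^2-|h|^2}} .
$$

The map $\pi$ is a diffeomorphism onto the open unit ball of $\mathbb R^r$, with $\pi(0)=u$. Let $D^\alpha$ be the forward difference quotient at $p=0$ with step $d^{-1/2}$. Put

$$
\psi_d=D^\alpha\,\mathbb E\,k_{\zeta(p)},\qquad\psi=\partial_p^\alpha k_{\pi(p)}\big|_{p=0}.
$$

Shifting the Gaussian noise by $p$ multiplies its law by a density with second moment $e^{d|p|^2/\sigma^2}$. This is bounded for the shifts used in $D^\alpha$. Cauchy–Schwarz gives

$$
|\langle\phi,\psi_d\rangle|\le C\,d^{|\alpha|/2}\big(\mathbb E\phi(\zeta)^2\big)^{1/2}.
\tag{15}
$$

We claim that $\|\psi_d-\psi\|\to0$. With primes denoting an independent copy,

$$
\|\psi_d\|^2=\mathbb E\,D_p^\alpha D_{p'}^\alpha\,k\big(\zeta(p)\cdot\zeta'(p')\big).
$$

The argument of $k$ depends on the samples only through

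$$
S=(P\xi,\ P\xi',\ |\xi|^2,\ |\xi'|^2,\ \xi\cdot\xi').
$$

By (4), $S$ converges in probability to $(h,h,1/s,1/s,|h|^2)$. At this value the argument equals $\pi(p)\cdot\pi(p')$.

Fix a small $\delta>0$. Outside an event of probability $e^{-\Omega(d)}$, both squared norms are within $\delta$ of $1+\sigma^2$, and $|\xi\cdot\xi'|\le1+\delta$. Then $S$ lies in a fixed compact set on which, for $|p|,|p'|\le\delta$, the argument of $k$ is bounded away from $\pm1$. There the function being differenced is smooth in $(p,p',S)$ with bounded derivatives.

The difference quotient is an average of $\partial_p^\alpha\partial_{p'}^\alpha$ of this function over shifts of size $O(d^{-1/2})$. On the exceptional event it is at most $(4d)^{|\alpha|}$ in absolute value. Bounded convergence now gives

$$
\|\psi_d\|^2\to\partial_p^\alpha\partial_{p'}^\alpha k\big(\pi(p)\cdot\pi(p')\big)\big|_{0,0}=\|\psi\|^2 .
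$$

Similarly, $\langle\psi_d,\psi\rangle=\mathbb E\,D^\alpha\psi(P\zeta(p))\to\|\psi\|^2$, since $\psi\in\mathcal F_r$ is smooth near the closed unit ball. This proves the claim.

By (15), the asserted bound holds for $\langle\phi,\psi\rangle=\partial^\alpha(\phi\circ\pi)(0)$. By the chain rule, $\partial^\alpha\phi(u)$ is a fixed linear combination of such derivatives of order at most $|\alpha|$.

(c) The supremum is the operator norm of $\mathbb E(k_\zeta-k_u)^{\otimes2}$. Its squared Hilbert–Schmidt norm is

$$
\mathbb E\big[k(\zeta\cdot\zeta')-k(\zeta\cdot u)-k(\zeta'\cdot u)+k(|u|^2)\big]^2 .
$$

This tends to zero because all three random inner products tend to $|u|^2$ in probability. ∎

Apply Lemma A.1 with zero labels and $\phi^\star=0$, and Lemma A.2(c) to the single memory $x$. Since $\sup_{\|\phi\|\le1}|(\bar A\phi)(u)|=\|\bar Ak_u\|$, we obtain

$$
\big|\mathcal R(x)-\|\bar Ak_{\sqrt sx}\|\big|\le2\sqrt\eta+o(1).
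\tag{16}
$$

By rotation invariance, the $o(1)$ term depends only on $d$, $k$ and $\sigma$.

## B Full derivation of Theorem 4.1

Consider one coordinate, a fixed $\phi_0\in\mathcal F_r$, and a constant label $v_j$ on source $j$. For part (a) take $v_j=0$, so that $\phi_n=A\phi_0$. For part (b) take the relevant coordinate of $h_j$, which is the true label because the sources are exact.

Let $\phi^\star\in\mathcal F_r$ be closest to $\phi_0$ subject to $\partial^\alpha(\phi^\star-v_j)(u_j)=0$ for $|\alpha|\le\ell_j$. The constraints are consistent, since equal centers have equal labels. The difference $\chi=\phi_0-\phi^\star$ is a fixed linear combination of the elements $\partial^\alpha k_{u_j}$ with $|\alpha|\le\ell_j$.

By Lemma A.2(a), and by boundedness when $\ell_j<0$,

$$
tL(\phi^\star)\le\sum_jd^{\,\tau-\nu_j-\max(\ell_j+1,0)+o(1)}\to0 .
$$

Next put $\psi=\bar A^2\chi$. Then $\|\psi\|\le\|\chi\|$. By (14), the mean square of $\psi$ on source $j$ is at most $\|\chi\|^2/(tw_j)$. For $|\alpha|\le\ell_j$, Lemma A.2(b) gives

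$$
|\partial^\alpha\psi(u_j)|\le d^{(\ell_j-\tau+\nu_j)/2+o(1)}+o(1)\to0 .
$$

Therefore $\|\bar A\chi\|^2=\langle\psi,\chi\rangle\to0$. Lemma A.1 yields $\mathbb E\|\phi_n-\phi^\star\|^2\to0$.

With zero labels, $\phi^\star=\Pi\phi_0$. Taking expectations gives $\|\bar A\phi_0-\Pi\phi_0\|\to0$, and (16) completes (a). For (b), an initial error of norm $o(1)$ remains $o(1)$, because $A$ is a contraction. ∎

## C Full derivation of Theorem 4.2

For real $u$ with $|u|<1$, let $M_u$ be the involutive automorphism of the complex unit ball that exchanges $0$ and $u$. It satisfies [20, Theorem 2.2.2]

$$
1-|M_u(z)|^2=\frac{(1-|u|^2)(1-|z|^2)}{|1-z\cdot u|^2}.
\tag{17}
$$

For distinct unit vectors $x,y$, this gives $|M_{\sqrt sy}(\sqrt sx)|=e^{-\gamma(1-x\cdot y)}$.

Suppose that $\psi$ is holomorphic on the ball, $|\psi|\le1$, and its derivatives of order at most $\ell$ vanish at $u$. The one-variable Schwarz lemma, applied to $\psi\circ M_u$ on complex lines through $0$, gives

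$$
|\psi(z)|\le|M_u(z)|^{\ell+1}.
\tag{18}
$$

### C.1 The bound for arbitrary data

Write $\gamma=\gamma(\Delta)$. By (16), it suffices to bound $\|\bar Ak_{\sqrt sx}\|$ by $(tw)^{-\gamma/\log d}+o(1)$, uniformly. If this fails, there is a sequence of instances with $d\to\infty$ for which

$$
\|\bar Ak_{\sqrt sx}\|\ge e^{-\gamma\tau_d}+\epsilon,\qquad\tau_d=\frac{\log(tw)}{\log d}\to\tau\in[-\infty,\infty],
\tag{19}
$$

with a fixed $\epsilon>0$. The left side is at most $1$, so $\tau>0$. Fix an integer $0\le\ell<\tau$.

Choose a unit $\phi$ such that $\psi=\bar A\phi$ has $\psi(\sqrt sx)=\|\bar Ak_{\sqrt sx}\|$. By (14), some $y$ with $1-x\cdot y\le\Delta$ satisfies

$$
\mathbb E\,\psi(\zeta_y)^2\le\frac1{tw}=o(d^{-\ell}).
$$

Rotate so that $y=e_1$ and $x\in\mathbb R^2$. Rotations preserve the norm of $\mathcal F_d$.

The restrictions of the functions $\psi$ to the unit ball of $\mathbb C^2$ are bounded by $1$. By Montel's theorem, along a subsequence they converge locally uniformly, and $x$ converges too. Lemma A.2(b), applied to the single memory $e_1$, shows that all derivatives of the limit of order at most $\ell$ vanish at $\sqrt s\,e_1$.

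Since $\gamma(\cdot)$ is decreasing, (18) gives $\lim\psi(\sqrt sx)\le e^{-\gamma(\ell+1)}$. This contradicts (19): take $\ell=\lceil\tau\rceil-1$ if $\tau$ is finite, and $\ell$ large otherwise.

Finally, splitting the integral in (1) at $1-x\cdot y=\Delta$ gives $e^{-\beta\mathcal E_\beta}\le w+e^{-\beta\Delta}$. This proves (a).

### C.2 The exact exponent

Put $z_0=\sqrt s\,x$. By Theorem 4.1, $\mathcal R_\ell(x)$ is the supremum of $|\phi(z_0)|$ over $\phi\in\mathcal F_r$ with $\|\phi\|\le1$ whose derivatives of order at most $\ell$ vanish at every $u_j$. For nonzero such $\phi$, the function $(\ell+1)^{-1}\log|\phi|$ competes in the definition of $G$. Hence

$$
\mathcal R_\ell(x)\le e^{(\ell+1)G(z_0)} .
$$

For the converse we use the point version of the Ohsawa–Takegoshi theorem [17, 18]:

> For a bounded pseudoconvex domain $\Omega\subset\mathbb C^r$ there is a constant $C_\Omega$ with the following property. If $\Phi$ is plurisubharmonic on $\Omega$ and $\Phi(z_0)>-\infty$, then some holomorphic $F$ on $\Omega$ satisfies $F(z_0)=e^{\Phi(z_0)}$ and $\int_\Omega|F|^2e^{-2\Phi}\le C_\Omega$.

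The function $\sum_j\log|M_{u_j}|$ is a competitor for $G$, so $G(z_0)$ is finite. Take any competitor $U$ with $U(z_0)>-\infty$, and take $\delta>0$. On $B_R$ define

$$
U_R(z)=\sum_j\log|M_{u_j/R}(z/R)| .
$$

By (17), we can choose $R>1$ so that $U_R>-\delta$ near the unit sphere. Define $\widetilde U=\max(U-\delta,U_R)$ on $B_1$, and $\widetilde U=U_R$ on the rest of $B_R$. This function is plurisubharmonic and nonpositive. Near each $u_j$ it is at most $\log|z-u_j|+O(1)$.

Apply the extension theorem on $B_R$ with $\Phi=(\ell+r)\widetilde U$. Then $|F|^2|z-u_j|^{-2(\ell+r)}$ is integrable near $u_j$. In real dimension $2r$, this forces every Taylor term of degree at most $\ell$ to vanish.

Since $\Phi\le0$, we also have $\int_{B_R}|F|^2\le C_{B_R}$. Thus $F$ is bounded on $B_{(1+R)/2}$, independently of $\ell$. Replace $F$ by $\frac12\big(F(z)+\overline{F(\bar z)}\big)$. This makes its coefficients real and preserves the bound, the vanishing and the value at $z_0$. By (13), $\|F\|\le C$ independently of $\ell$. Therefore

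$$
\mathcal R_\ell(x)\ge C^{-1}e^{(\ell+r)(U(z_0)-\delta)} .
$$

Let $\ell\to\infty$, then $\delta\to0$, and take the supremum over $U$. This proves (9).

The competitor $\sum_j\log|M_{u_j}|$ gives $-G(z_0)\le\sum_j\gamma(\Delta_j)$. Equations (18) and (9) give $-G(z_0)\ge\max_j\gamma(\Delta_j)$. For one memory the two bounds coincide, which proves optimality of the exponent. ∎

## D Full derivation of Theorem 4.3

Let $\mathcal Y_m$ be the space of spherical harmonics of degree $m$. These spaces are irreducible under $O(d)$ and orthogonal in $\mathcal H_d$. On $\mathcal Y_m$ we have $\|\phi\|_{L^2}^2=\lambda_m\|\phi\|_{\mathcal H_d}^2$, where $L^2$ refers to the uniform probability measure and $\sum_m\lambda_m\dim\mathcal Y_m=k(1)=1$.

**High degrees.** Let $\phi=P_{>\ell}\phi$. Lemma A.1, with zero labels and $\phi^\star=\phi_0=\phi$, bounds $\mathbb E\|A\phi-\phi\|^2_{\mathcal H_d}$ by $4tQ(\phi)$ for each $V$. Averaging over $V$ makes the input uniform. Since $\dim\mathcal Y_m$ increases with $m$,

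$$
\mathbb E\|A\phi-\phi\|^2_{\mathcal H_d}\le4t\|\phi\|_{L^2}^2\le\frac{4t}{\dim\mathcal Y_{\ell+1}}\|\phi\|^2_{\mathcal H_d}=o(1)\|\phi\|^2_{\mathcal H_d}.
$$

**Low degrees.** Fix $m\le\ell$. The quadratic form $\phi\mapsto\mathbb E\|A\phi\|^2_{\mathcal H_d}$ is rotation invariant. On $\mathcal Y_m$ it is therefore a constant multiple of $\|\phi\|_{\mathcal H_d}^2$. We evaluate that constant on $\phi=\zeta_1\cdots\zeta_m$, taking $\phi=1$ if $m=0$. Its $\mathcal H_d$ norm is at least its supremum on the sphere, a positive number independent of $d$.

Take $r=\ell+1$. For every unit $y$ and every $i$, $\mathbb E_V|PVy|^{2i}\le C_id^{-i}$. By Markov's inequality and a union bound, with probability at least $1-1/\log d$,

$$
\int|PVy|^{2i}\,d\mu_d(y)\le2^i\,C_i\,d^{-i}\log d\qquad\text{for all }i\ge1 .
$$

Along any sequence of such $V$, the task is a source with center $0$ and order $\ell$. In that case $\Pi$ removes exactly the monomials of degree at most $\ell$, so $\Pi\phi=0$. Theorem 4.1(a) gives $\mathbb E\|A\phi\|^2\to0$, uniformly over these $V$.

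Restriction from $\mathcal F_d$ to $\mathcal H_d$ does not increase norms. The remaining $V$ contribute $O(1/\log d)$, since $A$ is a contraction. The constant on $\mathcal Y_m$ thus tends to zero. The triangle inequality over the $\ell+1$ low degrees and the high-degree part completes the proof. ∎

## E Full derivation of Theorem 4.4

### E.1 One new memory

Put $u=\sqrt s\,y$ and $u'=\sqrt s\,x$. The span of the $\partial^\alpha k_u$ with $|\alpha|\le\ell$ consists of $e^{\lambda u\cdot\zeta}$ times polynomials of degree at most $\ell$. Its unique element with the same derivatives as $\phi$ at $u$, up to order $\ell$, is

$$
J\phi=e^{\lambda u\cdot(\zeta-u)}\,\mathsf T_\ell\big[e^{-\lambda u\cdot(\zeta-u)}\phi\big],
$$

where $\mathsf T_\ell$ is the Taylor polynomial at $u$. Theorem 4.1 gives $f_2=f_1-Jf_1+y\,J1$, with $f_1=x\,\phi_1$ and $\phi_1(\zeta)=e^{\lambda(u'\cdot\zeta-s)}$.

We have $-\lambda u\cdot(u'-u)=b\Delta$ and $\lambda|u'-u|^2=2b\Delta$. Hence $J1(u')=p_\ell(b\Delta)$ and $J\phi_1(u')=p_\ell(2b\Delta)$. Since $\phi_1(u')=1$, this proves (10).

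### E.2 Two nearby memories

The interpolation points are $(\sqrt s\cos\theta,\pm\delta)$, where $\delta=\sqrt s\sin\theta$. Let $D^\theta_{ij}\phi$ be the divided difference of $\partial_1^i\phi(\sqrt s\cos\theta,\cdot)$ at the first $j+1$ nodes of $\delta,-\delta,\delta,-\delta,\dots$. Prescribing all derivatives of order at most $\ell$ at both points is equivalent to prescribing $D^\theta_{ij}\phi$ for $2i+j\le2\ell+1$.

By the Hermite–Genocchi formula and norm-continuity of derivative evaluations, $D^\theta_{ij}$ converges in norm to $\partial_1^i\partial_2^j/j!$ at $(\sqrt s,0)$. These limits are linearly independent. Hence the dual basis $\psi^\theta_{ij}$, taken in the span of the representers, converges in norm to the limiting dual basis $\psi_{ij}$.

Let $\phi$ be the second coordinate of $f_2$. Its prescribed values are $\pm\delta/\sqrt s$, and its prescribed derivatives vanish. Thus

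$$
\phi=\phi^\perp+s^{-1/2}\sum_{j=0}^{2\ell+1}c_j\,\delta^{1-j}\,\psi^\theta_{0j}.
$$

Here $\phi^\perp$ is a projection of the second coordinate of $f_1$, so it is bounded in norm. The $c_j$ are the divided differences of the sign function at $1,-1,1,\dots$. The last one is the leading coefficient of the Hermite interpolant

$$
\int_0^\zeta(1-v^2)^\ell\,dv\Big/\int_0^1(1-v^2)^\ell\,dv ,
$$

and so is nonzero. Consequently $\delta^{2\ell}\phi$ converges to a nonzero multiple of $\psi_{0,2\ell+1}$.

The Taylor series of $\psi_{0,2\ell+1}$ at $(\sqrt s,0)$ is $\zeta_2^{2\ell+1}$ plus monomials $(\zeta_1-\sqrt s)^i\zeta_2^j$ with $2i+j\ge2\ell+2$. Therefore

$$
\psi_{0,2\ell+1}(\sqrt s\,x)=(\sqrt s\,\omega)^{2\ell+1}(1+O(\omega))\ne0
$$

for small $\omega>0$. This gives the lower bound on $\operatorname{Err}(x)$. The zero-temperature intrinsic forgetting is $1-\cos(\omega-\theta)\le\omega^2/2$. ∎

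## F Full derivation of Theorem 5.1

Part (a) follows from (5), since the source has nonnegative order exactly when $\nu<\tau$.

For (b) and (c), the constraints at $0$ say that $f_2$ has no monomials of degree at most $\ell$. Such functions form the kernel space of $k_{>\ell}$, and $f^0$ is the projection of $f_1$ onto it. Replay at order zero adds the constraints $f_2(\sqrt s\,x_i)=x_i$. The minimum-norm correction is

$$
f_2(\zeta)=f^0(\zeta)+\sum_{i,j}k_{>\ell}(\sqrt s\,x_i\cdot\zeta)\,(\mathbf K^{-1})_{ij}\,\big(x_j-f^0(\sqrt s\,x_j)\big),
$$

where $\mathbf K_{ij}=k_{>\ell}(s\,x_i\cdot x_j)$. With one replayed memory this is (11). The bound $|\rho(c)|\le|c|^{\ell+1}$ holds term by term.

In (c), Theorem 4.1 gives $f_1=h\,k_{\sqrt sh}/k(sc)$. Hence $f^0$ equals $\vartheta h$ at $\sqrt s\,h$ and at every $\sqrt s\,x_j$, where $x_j=h+z_j$. Every row of $\mathbf K$ sums to $k_{>\ell}(s)\,(1+(K-1)\rho(c))$. It follows that

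$$
f_2(\sqrt s\,h)=\vartheta h+\frac{\rho(c)}{1+(K-1)\rho(c)}\sum_{j=1}^K\big((1-\vartheta)h+z_j\big).
$$

Taking the inner product with $h$ proves (12). The recovered fraction is at least $\frac12$ exactly when $K\ge1/\rho(c)-1$, and $1/\rho(c)\ge c^{-(\ell+1)}$.

Finally,

$$
\frac{\vartheta}{1-\vartheta}=\frac{\sum_{m>\ell}a_m(sc)^{m-\ell}}{\sum_{m\le\ell}a_m(sc)^{m-\ell}}
$$

has an increasing numerator and a nonincreasing denominator. Thus $\vartheta$ increases with $c$, as used in Section 5. ∎
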